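\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\A}{\mathbf{A}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\Ev}{\mathcal{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{claim}{Claim}

\begin{document}

\title{On Coherence Bounds for Orthogonal Matching Pursuit with Random Coefficients: A Counterexample and a Sharp Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miandji, Emadi, Unger and Afshari stated a lower bound on the probability that Orthogonal Matching Pursuit (OMP) recovers the support of a signal with independent centered coefficients. We show that the bound is false, so it has no proof at full strength. In an explicit example it promises success with probability above $1-10^{-6}$, while the true probability is below $10^{-80}$. We prove a replacement under the same hypotheses by a short argument that counts signs. At low noise, the sparsity threshold of the replacement is asymptotically optimal for every dynamic range.
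\end{abstract}

\begin{IEEEkeywords}
Support Recovery, Orthogonal Matching Pursuit (OMP), Mutual Coherence, Average-Case Analysis
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{onsider} a sparse vector $\s\in\mathbb{R}^N$ that is observed through
\begin{equation}\label{eq:model}
\y=\A\s+\w .
\end{equation}
The dictionary $\A\in\mathbb{R}^{M\times N}$, $N>M$, is fixed and has unit columns $\A_1,\dots,\A_N$. The noise $\w\sim\mathcal{N}(0,\sigma^2\mathbf{I})$ is independent of $\s$. The goal is to find the support $\Lambda$ of $\s$, whose size is $\tau$, $1\le\tau<N$.

OMP \cite{pati} builds its estimate one index at a time. Given the set $S$ selected so far, it projects $\y$ onto the orthogonal complement of the columns of $\A_S$ to obtain a residual $\res$. It then adds an index that maximizes $|\langle\A_j,\res\rangle|$, with ties broken arbitrarily. OMP \emph{succeeds} if $S=\Lambda$ after $\tau$ iterations.

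Guarantees in terms of mutual coherence are known for every fixed signal, both without noise \cite{tropp} and with Gaussian noise \cite{benhaim,amiraz}. For random signals, much larger sparsities can be handled when the support is random or well conditioned and the magnitudes are suitably restricted \cite{chi,schnass}. The main theorem of Miandji et al.\ \cite{miandji} asserts a large gain from independent centered coefficients alone, for every dictionary.

This paper does not give a simpler proof of that theorem, because the theorem is false. We disprove it and determine how much can be gained under its hypotheses. Section~\ref{sec:motivation} recalls the statement and locates two errors in its proof. Section~\ref{sec:analysis} contains the corrected bound, its converse and the counterexample. Section~\ref{sec:results} evaluates further examples.

\section{Motivation}\label{sec:motivation}

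Write $\mu_{j,n}=\langle\A_j,\A_n\rangle$, and let $\mu=\max_{j\ne n}|\mu_{j,n}|$ be the mutual coherence. It is positive because $N>M$. The constants $\smin$ and $\smax$ satisfy
\[
0<\smin\le|s_n|\le\smax,\qquad n\in\Lambda .
\]
For $\beta\ge0$, let $\Ev$ be the event that $|\langle\A_j,\w\rangle|\le\beta$ for all $j$, and put $\lambda=\Pr\{\Ev\}$. For $\beta>0$, the Gaussian tail estimate and a union bound give
\begin{equation}\label{eq:lambda}
\lambda\ge1-N\sqrt{\frac2\pi}\,\frac{\sigma}{\beta}\,e^{-\beta^2/2\sigma^2}.
\end{equation}
The classical guarantee is the following.

\begin{thm}[Ben-Haim et al.\ {\cite[Thm.~4]{benhaim}}]\label{thm:classical}
Let $\s$ be deterministic and $\beta=\sigma\sqrt{2(1+\alpha)\log N}$ with $\alpha>0$. If
\begin{equation}\label{eq:classical}
\smin\bigl(1-(2\tau-1)\mu\bigr)\ge2\beta,
\end{equation}
then the success probability of OMP is at least the right-hand side of \eqref{eq:lambda}.
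\end{thm}

The statement in \cite{miandji} dispenses with \eqref{eq:classical}. Put $\rho=\smin/2-\beta$ and $\gamma=\mu\smax$.

\begin{claim}[{\cite[Thm.~2]{miandji}}]
If the $s_n$, $n\in\Lambda$, are independent and centered and $\rho\ge0$, then OMP succeeds with probability at least
\begin{equation}\label{eq:claim}
\lambda\left(1-2N\exp\left(\frac{-\rho^2}{2\tau^2\gamma^2/N+2\gamma\rho/3}\right)\right).
\end{equation}
\end{claim}

Two steps of its proof fail. First, equation (22) of \cite{miandji} bounds the variance of $\mu_{j,n}s_n$ by $\tau\gamma^2/N$, an average over all $N$ indices. This bound is applied to the indices in $\Lambda$, where the variance can equal $\gamma^2$. Correcting it turns $\tau^2/N$ into $\tau$ in \eqref{eq:claim}.

Second, equation (12) of \cite{miandji} takes
\begin{equation}\label{eq:threshold}
\min_{j\in\Lambda}|\langle\A_j,\y\rangle|\ge\max_{k\notin\Lambda}|\langle\A_k,\y\rangle|
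\end{equation}
to be sufficient for OMP. This is the criterion for thresholding, whose average behavior is analyzed in \cite{sv}. It does not control later residuals. The order of selection depends on the signs, as Schnass points out in \cite{schnass}. We will see that OMP can remove all coefficients of one sign first, after which the remaining ones no longer cancel.

The closest earlier results are deterministic and noiseless. Cai, Wang and Xu \cite{cai} showed that $(2\tau-1)\mu<1$ is sharp for uniform recovery. Herzet et al.\ \cite{partial} showed that $(2\tau-g-1)\mu<1$ suffices after $g$ correct selections. Adapting the construction of \cite{cai}, they proved sharpness with the regular simplex, which is also our dictionary. Herzet, Dr\'emeau and Soussen \cite[Thm.~2]{decay} gave a dictionary with $\mu=1/\tau$ on which OMP fails for every signal with a given support. That result already casts doubt on the Claim, although we know of no explicit correction. What we add is the sign count in Lemma~\ref{lem:signs} and the resulting sharp threshold for random coefficients.

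\section{OMP Convergence Analysis}\label{sec:analysis}

We begin with the corrected bound.

\begin{thm}\label{thm:main}
Let the $s_n$, $n\in\Lambda$, be independent and centered. Put
\begin{equation}\label{eq:ph}
p=\frac{\smax}{\smin+\smax},\qquad h=\frac{2\rho}{\mu\smin}+1-\tau,
\end{equation}
and let $B$ be binomial with parameters $\tau$ and $p$. The probability that $\Ev$ occurs and OMP succeeds is at least
\begin{equation}\label{eq:binomial}
\lambda\bigl(1-2N\Pr\{B\ge h\}\bigr).
\end{equation}
If $h\ge p\tau$, this is at least
\begin{equation}\label{eq:exponential}
\lambda\left(1-2N\exp\left(\frac{-2(h-p\tau)^2}{\tau}\right)\right).
\end{equation}
If every $s_n$, $n\in\Lambda$, is equally likely to be positive or negative, both bounds hold with $p=1/2$.
\end{thm}

For the converse, the \emph{simplex dictionary} consists of the $N=M+1$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb{R}^M$. It has $\mu_{j,n}=-1/M$ for $j\ne n$.

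\begin{thm}\label{thm:converse}
Let $\A$ be the simplex dictionary, let $\Lambda$ be any support of size $\tau$, and let $\beta<\smin/(4N)$. With $p$ as in \eqref{eq:ph}, let the $s_n$, $n\in\Lambda$, independently equal $\smin$ with probability $p$ and $-\smax$ otherwise. These coefficients are centered, and $F=\Pr\{\Ev\text{ occurs and OMP fails}\}$ satisfies
\begin{align}
F&\ge\lambda\Pr\{B>\max(\tau/2,\,N-\tau)\},\label{eq:lower}\\
F&\le2N\lambda\Pr\{B\ge N-\tau\}.\label{eq:upper}
\end{align}
If $\smin=\smax$, $\tau$ is odd and $3\tau\ge2N$, then OMP fails whenever $\Ev$ occurs.
\end{thm}

\begin{cor}\label{cor:false}
The Claim is false. It remains false if $\Lambda$ is drawn uniformly at random and if $\tau^2/N$ is replaced by $\tau$ in \eqref{eq:claim}.
\end{cor}

We first relate these results to Theorem~\ref{thm:classical}. The strict form of \eqref{eq:classical} is equivalent to $h>\tau$. In that range \eqref{eq:binomial} equals $\lambda$, so \eqref{eq:claim} is valid there. Theorem~\ref{thm:main} also reaches further. Suppose that, for some $\varepsilon>0$,
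\begin{equation}\label{eq:range}
(1+p)\tau\mu\le1-2\beta/\smin-\varepsilon .
\end{equation}
Then $h-p\tau\ge\varepsilon/\mu$ and $\tau\le2/(3\mu)$, so OMP succeeds with probability at least $\lambda(1-2Ne^{-3\varepsilon^2/\mu})$. At low noise and for small $\mu\log N$, randomness thus raises the admissible value of $\tau\mu$ from $1/2$ to
\begin{equation}\label{eq:sharp}
\frac1{1+p}=\frac{\smin+\smax}{\smin+2\smax}\in\left(\frac12,\frac23\right].
\end{equation}

No larger constant is possible. In Theorem~\ref{thm:converse}, let $N\to\infty$ and $\tau\mu\to c$ with $1/(1+p)<c<1$, and take $\sigma$ so small that $\lambda\to1$. If $p>1/2$, then $pc>\max(c/2,1-c)$, and \eqref{eq:lower} tends to one by the law of large numbers. If $p=1/2$, the last assertion of the theorem gives the same conclusion along odd $\tau$.

Theorem~\ref{thm:main} rests on one deterministic fact, proved in the Appendix. A bound on a sum does not survive the deletion of terms, but a bound on the number of terms of each sign does. A single sign count therefore controls all iterations.

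\begin{lem}\label{lem:signs}
Suppose that $\Ev$ occurs. Suppose also that, for every $j\in\{1,\dots,N\}$, at most $q$ of the numbers
\begin{equation}\label{eq:terms}
\mu_{j,n}s_n,\qquad n\in\Lambda\setminus\{j\},
\end{equation}
are positive and at most $q$ are negative. If
\begin{equation}\label{eq:q}
\smin\bigl(1-(\tau+q-1)\mu\bigr)>2\beta,
\end{equation}
then OMP succeeds.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n\in\Lambda$, centering gives
\[
0=\mathrm{E}\{s_n\}\ge\smin\Pr\{s_n>0\}-\smax\bigl(1-\Pr\{s_n>0\}\bigr).
\]
Hence $\Pr\{s_n>0\}\le p$, and likewise $\Pr\{s_n<0\}\le p$. For equally likely signs these inequalities hold with $p=1/2$.

Each of the $2N$ counts in Lemma~\ref{lem:signs} is thus a sum of at most $\tau$ independent indicators with means at most $p$, so it is stochastically dominated by $B$. By a union bound, the largest count $q$ satisfies $q<h$ with probability at least $1-2N\Pr\{B\ge h\}$. The inequality $q<h$ is exactly \eqref{eq:q}. It depends only on $\s$ and is therefore independent of $\Ev$. This proves \eqref{eq:binomial}.

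Hoeffding's inequality \cite{hoeffding} states that $\Pr\{B\ge p\tau+t\}\le e^{-2t^2/\tau}$ for $t\ge0$. It yields \eqref{eq:exponential}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The coefficients are centered because $p\smin=(1-p)\smax$. Here $h=N-\tau-2M\beta/\smin>N-\tau-1$, so \eqref{eq:upper} follows from \eqref{eq:binomial}.

For the other assertions, assume that $\Ev$ occurs. The Gram matrix is $\A^T\A=\frac NM(\mathbf{I}-\frac1N\mathbf{1}\mathbf{1}^T)$. Consequently $\sum_n\A_n=0$ and $\A\A^T=\frac NM\mathbf{I}$, so that
\[
\y=\A\mathbf{u},\qquad \mathbf{u}=\s+\tfrac MN\A^T\w,\qquad\|\mathbf{u}-\s\|_\infty\le\beta .
\]
Let $S$ be the selected set, $T$ its complement in $\{1,\dots,N\}$, and $\bar u,\bar s$ the means of $\mathbf{u},\s$ over $T$. The vector $\res=\sum_{n\in T}(u_n-\bar u)\A_n$ satisfies $\y-\res=\sum_{n\in S}(u_n-\bar u)\A_n$ and
\[
\langle\A_j,\res\rangle=
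\begin{cases}
0,&j\in S,\\
\frac NM(u_j-\bar u),&j\in T.
\end{cases}
\]
It is therefore the residual, and OMP selects the remaining entry of $\mathbf{u}$ that is farthest from $\bar u$. The distance $|u_j-\bar u|$ differs from $d_j=|s_j-\bar s|$ by at most $2\beta$. Since $4\beta<\smin/N$, an index $j$ cannot be selected if $d_k-d_j\ge\smin/N$ for some $k\in T$.

Let $K$ be the number of positive entries of $\s$, and suppose that $K>\max(\tau/2,N-\tau)$. Consider an iteration before which only negative entries have been selected. Then $T$ indexes $K$ positive entries, $Z=N-\tau$ zeros and $L$ negative entries, where $1\le Z<K$ and $L<K$. Every positive entry has $d_j=\smin-\bar s$.

If $L\ge1$, a negative entry has $d_k=\smax+\bar s$. Substituting $\bar s=(K\smin-L\smax)/|T|$ gives
\[
d_k-d_j=(\smax-\smin)\Bigl(1-\frac{2L}{|T|}\Bigr)+\frac{2\smin(K-L)}{|T|},
\]
which is at least $2\smin/N$. If $L=0$, a zero entry has $d_k=\bar s$, and
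\[
d_k-d_j=\smin\frac{K-Z}{K+Z}\ge\frac{\smin}{N}.
\]
In neither case is a positive entry selected. The first selected entry that is not negative is thus a zero, and it is selected no later than iteration $\tau-K+1\le\tau$. OMP fails. Since $K$ has the law of $B$ and is independent of $\Ev$, we obtain \eqref{eq:lower}.

Finally, let $\smin=\smax$ and let $\tau$ be odd. Replacing $(\s,\w)$ by $(-\s,-\w)$ changes neither $\Ev$ nor any absolute correlation, so we may assume $K\ge(\tau+1)/2$. If $3\tau\ge2N$, then also $K>N-\tau$, and OMP fails for every sign pattern.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
Take the simplex dictionary with $N=100$ and $\tau=67$ independent, equally likely coefficients $\pm1$. Let
\begin{equation}\label{eq:noise}
\beta=0.002,\qquad\sigma=10^{-4}.
\end{equation}
By \eqref{eq:lambda}, $1-\lambda<10^{-80}$. By the last assertion of Theorem~\ref{thm:converse}, OMP succeeds with probability below $10^{-80}$. This holds for every $\Lambda$, hence also for a random one.

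On the other hand, $\gamma=1/99$ and $\rho=0.498$. The exponent in \eqref{eq:claim} is below $-19.8$, so \eqref{eq:claim} exceeds $1-10^{-6}$. With $\tau$ in place of $\tau^2/N$, the exponent is below $-14.5$ and the bound still exceeds $0.999$.
\end{proof}

All nonzero magnitudes in this example equal one. It therefore does not matter whether $\smin$ and $\smax$ are read as fixed bounds or as the realized extremes. Another stopping rule does not help either, since a wrong index enters the selected set before $\Lambda$ is complete.

\section{Numerical Results}\label{sec:results}

The following values are evaluations of formulas, not simulations. All three examples use \eqref{eq:noise}, and in each of them $1-\lambda<10^{-80}$.

\emph{The Claim fails already at $(2\tau-1)\mu=1$.} Place two simplex dictionaries with $128$ columns each in orthogonal subspaces, so that $N=256$ and $\mu=1/127$. Take $\tau=64$ independent, equally likely coefficients $\pm1$. The exponent in \eqref{eq:claim} is below $-53.9$, so the Claim allows an error probability of at most $3\times10^{-21}$.

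Now use the ambiguity exploited in \cite{cai}. Split the first simplex into halves $\Lambda$ and $\Lambda'$. A constant sign on $\Lambda$ and the opposite sign on $\Lambda'$ give the same $\A\s$. For any estimator, the error probabilities on the two supports therefore add up to at least $2\cdot2^{-64}$, and one of them exceeds $5\times10^{-20}$. Thus \eqref{eq:claim} can fail even at the boundary of the classical coherence condition.

\emph{The Claim fails for the dictionary used in \cite{miandji}.} Let $\A=[\mathbf{I},\mathbf{H}]$, where $\mathbf{H}$ is the normalized Sylvester--Hadamard matrix of order $4096$. Then $N=8192$ and $\mu=1/64$. Choose $\tau=128$ columns of $\mathbf{I}$, with independent coefficients equal to $1$ with probability $2/3$ and to $-2$ otherwise. The exponent in \eqref{eq:claim} is below $-17.3$, so the claimed success probability exceeds $0.999$.

Suppose that $\Ev$ occurs and that $K\ge65$ coefficients equal $1$. A successful run must first select all coefficients equal to $-2$, which zeroes those coordinates of $\y$. The remaining correct correlations are then at most $1+\beta$. The constant column of $\mathbf{H}$ has correlation $K/64$ plus a noise term that, given $\s$, is centered Gaussian with variance at most $\sigma^2$. Unless this term is below $-\beta$, which has probability below $10^{-80}$, the correlation exceeds $1+\beta$ and OMP fails. Hoeffding's inequality, applied to $\tau-K$, gives $\Pr\{K\le64\}\le e^{-64/9}$. The success probability is therefore below $0.001$. This does not contradict the simulations in \cite{miandji}, which use random supports and symmetric coefficients.

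\emph{The valid gain is modest at this size.} For the same dictionary, take equally likely signs, $\smin=0.5$ and $\smax=1$. Condition \eqref{eq:classical} holds only for $\tau\le32$. For every support, \eqref{eq:binomial} gives a success probability above $0.9999$ at $\tau=33$ and above $0.993$ at $\tau=34$.

\section{Conclusions}

The bound of \cite{miandji} does not hold, and correcting its variance estimate does not repair it. Under the same hypotheses, counting signs gives Theorem~\ref{thm:main}, and the simplex shows that the low-noise threshold \eqref{eq:sharp} cannot be raised. We do not claim that the dependence on the noise is optimal. To explain the success observed at larger sparsities, one needs more information than $N$, $\tau$, the coherence and the dynamic range.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
As in \cite{tropp,benhaim}, we use induction on the iterations. Suppose that OMP has selected $S\subsetneq\Lambda$. Put $R=\Lambda\setminus S$, $g=|S|$ and $m=|R|$, and choose $i\in R$ with $a=|s_i|$ maximal. Since $a\ge\smin$ and $g+m=\tau$, \eqref{eq:q} gives
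\begin{equation}\label{eq:slack}
2\beta+(g+m+q-1)\mu a<a .
\end{equation}
The residual has the form $\res=\A_R\s_R+\A_S\mathbf{x}+\w$ and is orthogonal to the columns of $\A_S$. Define
\[
b_j=\sum_{n\in R\setminus\{j\}}\mu_{j,n}s_n+\langle\A_j,\w\rangle .
\]
The sum has at most $q$ terms of each sign, each of magnitude at most $\mu a$. Hence
\begin{equation}\label{eq:b}
|b_j|\le\mu a\min\{q,|R\setminus\{j\}|\}+\beta .
\end{equation}

If $S$ is nonempty, choose $j\in S$ with $|x_j|$ maximal. From $\langle\A_j,\res\rangle=0$, \eqref{eq:b} and \eqref{eq:slack},
\begin{align*}
\bigl(1-(g-1)\mu\bigr)|x_j|\le|b_j|&\le\frac{q+m}{2}\mu a+\beta\\
&<\bigl(1-(g-1)\mu\bigr)\frac a2 .
\end{align*}
The last expression exceeds $|b_j|$ and is thus positive. It follows that all entries of $\mathbf{x}$ are smaller than $a/2$ in magnitude.

Consequently $\A_S\mathbf{x}$ contributes at most $g\mu a/2$ to the correlation with any column outside $S$. For every $k\notin\Lambda$, \eqref{eq:b} and \eqref{eq:slack} now give
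\begin{align*}
|\langle\A_i,\res\rangle|-|\langle\A_k,\res\rangle|
&\ge a-|b_i|-|b_k|-g\mu a\\
&\ge a-2\beta-(m-1+q+g)\mu a>0 .
\end{align*}
The columns in $S$ have zero correlation with $\res$, so the next selected index lies in $R$. After $\tau$ iterations, $S=\Lambda$.
\end{proof}

\end{document}
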